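# On the Energy Threshold for Sampling without Timestep Conditioning in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can read its timestep from the norm of a corrupted sample when the normalized clean-data energy concentrates at a value $C\neq1$. Timestep conditioning is then asymptotically redundant for the training loss, on either side of $C=1$. We ask whether the side matters for generation, and show that it decides the outcome. We consider centered data with bounded posterior covariances, a fixed fine schedule, and growing dimension. For $C<1$, the standard DDIM and DDPM samplers are consistent when run with the optimal time-agnostic noise predictor. For $C>1$, the inferred timestep stalls at the noisy end of the schedule and DDIM is inconsistent, although the risk gap is exponentially small. Under a lower-tail condition on the energy, both samplers then return white noise, with limiting variances $1/4$ and $1/6$ that do not depend on the data. Velocity prediction removes the threshold.

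## 1 Introduction

Diffusion models [2] generate data by repeatedly applying a noise predictor, which is normally told the current timestep. This input can often be removed at little cost [4], and Chávez [1] gave a simple reason. If the clean-data energy $|x_0|^2/d$ concentrates at $C$, the energy of a corrupted sample concentrates at $1+\bar\alpha_t(C-1)$. For $C\ne1$ the norm therefore reveals the timestep, and the optimal predictors with and without it have asymptotically equal normalized risks.

This argument does not distinguish $C<1$ from $C>1$. The value of $C$ is set by preprocessing, and both experiments in [1] lie on the same side: $C\approx0.256$ for CIFAR-10, and $C\approx0.082$ for CelebA latents divided by 25. We ask what would happen on the other side. We prove that the sampler has a phase transition at $C=1$ that the loss does not detect. In particular, a vanishing risk gap does not guarantee good samples, which bears on the last open problem of [1].

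## 2 Background

Write $|x|$ for the Euclidean norm on $\mathbb R^d$ and $\|x\|=|x|/\sqrt d$. Let $p_a$ be the law of $\sqrt a\,x_0+\sqrt{1-a}\,\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ is independent of $x_0$. For a schedule $1>\bar\alpha_1>\dots>\bar\alpha_T>0$, set

$$\sigma_t=\sqrt{1-\bar\alpha_t},\qquad \delta_t=\tfrac12\log(\bar\alpha_{t-1}/\bar\alpha_t),\qquad \beta_t=1-e^{-2\delta_t},\qquad h=\max_{2\le t\le T}\delta_t .$$

Let $x_t=\sqrt{\bar\alpha_t}\,x_0+\sigma_t\epsilon$ with $t$ uniform. The optimal time-dependent and time-agnostic predictors are

$$\eta_{TD}(z,t)=\mathbb E[\epsilon\mid x_t=z,t],\qquad \eta_{TA}(z)=\mathbb E[\epsilon\mid x_t=z].$$

We also study the plug-in predictor $\eta_{PI}(z)=\eta_{TD}(z,\hat t(z))$. Here $\hat t$ is the estimator of [1], which selects the schedule value nearest to $(\|z\|^2-1)/(C-1)$.

Both samplers start from $Y_T\sim\mathcal N(0,I)$. With $\eta$ the prediction at $Y_t$, and with independent $\xi_t\sim\mathcal N(0,I)$, their updates are

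$$\begin{aligned}
\text{DDIM [3]:}\quad&Y_{t-1}=e^{\delta_t}(Y_t-\sigma_t\eta)+\sigma_{t-1}\eta,\\
\text{DDPM [2]:}\quad&Y_{t-1}=e^{\delta_t}\big(Y_t-\beta_t\eta/\sigma_t\big)+\sqrt{\beta_t}\,\xi_t .
\end{aligned}$$

We set $\kappa=0$ for DDIM and $\kappa=1$ for DDPM. The output is $Y_1$ and its target law is $p_{\bar\alpha_1}$.

## 3 The Energy Threshold in the Reverse Process

We make the following assumption, which Section 4 discusses.

**Assumption (A).** We have $\mathbb Ex_0=0$ and $\mathbb E\|x_0\|^2\to C\in(0,\infty)\setminus\{1\}$. There is a constant $K$ such that, for all $d$, all $a\in(0,1)$ and all $z$,

$$\operatorname{Cov}\big(x_0\mid \sqrt a\,x_0+\sqrt{1-a}\,\epsilon=z\big)\preceq KI .$$

The final level $\bar\alpha_1<1$ is fixed and may be arbitrarily close to one. The letters $L$ and $c$ denote positive constants that depend only on $K$, $C$ and $\bar\alpha_1$, and on $C'$ when condition (E) below is used. A schedule is *fine* if $\bar\alpha_T$ and $h$ are below such a constant. As in [1], the schedule does not depend on $d$. **Each theorem assumes a fine schedule, and its bound holds with probability tending to one as $d\to\infty$.** The proofs are in the appendix.

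### 3.1 Consistency below Unit Energy

We first describe the mechanism informally. Let $r$ be the ratio of the level inferred by the predictor to the scheduled level $\bar\alpha_t$, and let $u=\frac12\log(\bar\alpha_t/\bar\alpha_T)$. At high noise, while the inferred level exceeds $\bar\alpha_T$,

$$\frac{dr}{du}\approx(1+\kappa)\,\theta\,(r-1),\qquad \operatorname{sign}\theta=\operatorname{sign}(C-1).$$

A predictor that lags behind the schedule overestimates the noise. The sampler then subtracts too much, and the norm drops. When $C<1$, a smaller norm indicates a cleaner sample, so the predictor catches up.

**Theorem 1.** *Assume (A) with $C<1$, and run DDIM or DDPM with $\eta_{TA}$ or $\eta_{PI}$. Then $Y_1$ can be coupled with $X_1\sim p_{\bar\alpha_1}$ so that*

$$\|Y_1-X_1\|\le L\big(\bar\alpha_T^{\,c}+\sqrt h\big).$$

*With $\eta_{TD}$, this bound holds on both sides of $C=1$.*

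The error per coordinate thus vanishes as the schedule is refined. We call such a sampler *consistent*.

### 3.2 White Noise above Unit Energy

When $C>1$, a smaller norm indicates a noisier sample, so the lag grows. The predictor soon treats its whole input as noise. To describe the result, put $\sigma=\sqrt{1-a}$ and

$$\nu(a)=\frac{(1+\sigma)^2}{4}\quad\text{for DDIM},\qquad \nu(a)=\frac{1+4\sigma+\sigma^2}{6}\quad\text{for DDPM}.$$

**Condition (E).** For some $C'>1$ and all $\lambda\in[0,6]$, we have $\mathbb E\,e^{-\lambda|x_0|^2/2}\le(1+C'\lambda)^{-d/2}$.

**Theorem 2.** *Assume (A) with $C>1$, and run DDIM or DDPM with $\eta_{TA}$ or $\eta_{PI}$. There is a constant $\alpha_*\in(0,\bar\alpha_1]$, independent of $\bar\alpha_T$ and $h$, such that whenever $\bar\alpha_t\le\alpha_*$,*

$$\big\|Y_t-\sqrt{\nu(\bar\alpha_t)}\,g_t\big\|\le L\big(\bar\alpha_T\log(1/\bar\alpha_T)+h\big).$$

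*Here $g_t\sim\mathcal N(0,I)$ is a linear combination of the sampler's random inputs, with coefficients that do not depend on the data law. For DDIM, $g_t=Y_T$.*

*One may take $\alpha_*=\bar\alpha_1$ for $\eta_{PI}$, and also for $\eta_{TA}$ if (E) holds.*

In these last two cases, letting $\bar\alpha_1\to1$ after the other limits gives

$$\boxed{\ \text{DDIM returns }\tfrac12Y_T,\qquad \text{DDPM returns }\mathcal N\big(0,\tfrac16I\big).\ }$$

Without (E), we do not exclude that the optimal predictor leaves the stalled state later. For DDIM this cannot repair the output.

**Theorem 3.** *Assume (A) with $C>1$, and run DDIM with $\eta_{TA}$. Every coupling of $Y_1$ with $X_1\sim p_{\bar\alpha_1}$ satisfies $\|Y_1-X_1\|\ge c$. Hence, under (A), this sampler is consistent if and only if $C<1$.*

### 3.3 Consistency of Velocity Prediction

The threshold depends on the regression target. Consider the optimal time-agnostic predictor of the velocity [11],

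$$v_{TA}(z)=\mathbb E\big[\sqrt{\bar\alpha_t}\,\epsilon-\sigma_tx_0\mid x_t=z\big].$$

The samplers use it through the usual conversion $\eta=\sigma_tY_t+\sqrt{\bar\alpha_t}\,v_{TA}(Y_t)$.

**Theorem 4.** *Under (A), the bound of Theorem 1 holds for DDIM and DDPM with $v_{TA}$, on both sides of $C=1$.*

## 4 Conditions on the Clean-Data Distribution and Scaling Implications

### 4.1 Distributions that satisfy the assumptions

The posteriors in (A) are the tilts of the data law by $\exp(y^\top x-\lambda|x|^2/2)$, with $y\in\mathbb R^d$ and $\lambda>0$. Tilting preserves independence between blocks of coordinates, and it preserves strong log-concavity. The covariance bound therefore holds for independent blocks of diameter at most $\sqrt K$. By the Brascamp–Lieb inequality, it also holds for $K^{-1}$-strongly log-concave laws. No low-dimensional structure is required.

Condition (E) holds for $\mathcal N(0,CI)$ with $C>1$. It also holds whenever $\|x_0\|^2\ge C'>1$ almost surely.

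### 4.2 Implications for the risk gap and for rescaling

By Lemma 1, (A) gives $\operatorname{Var}|x_0|^2=O(d)$, and hence the energy concentration assumed in [1]. The lemma also shows that each $p_a$ is a Lipschitz image of a Gaussian. For a fixed schedule, $P(\hat t\ne t)$ is therefore exponentially small in $d$. Theorem 3 of [1] states that

$$R_{TA}-R_{TD}\le2\sqrt{2d(d+2)\,P(\hat t\neq t)},$$

where $R_{TA}$ and $R_{TD}$ are the optimal mean squared errors. So even the unnormalized risk gap is exponentially small throughout Section 3.

Rescaling the data preserves the covariance bound, with a new $K$, and moves $C$ across the threshold. For example, let $x_0$ be uniform on $\{\pm s\}^d$. The time-agnostic noise-prediction samplers are consistent for $s=0.99$ and return white noise for $s=1.01$.

## 5 Related Work

The forward model, the estimator $\hat t$ and the condition $C\neq1$ come from Chávez [1]. Helbling et al. [7] estimate time from a variance "clock" in a spiked Gaussian model and bound the resulting loss gap. Shen [8] obtains minimax rates for noise-level estimation, including for strongly log-concave data. These results concern samples from the forward process.

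Sun et al. [4] bound the accumulated sampling error, assuming a bound on the prediction error along the sampler's own trajectory. Theorem 2 shows that this error can be large while the training gap is exponentially small. Kadkhodaie et al. [5] prove sampling guarantees for a schedule-free sampler when the intrinsic dimension is low. Theorems 1 and 4 cover full-dimensional data and the standard samplers.

Sahraee-Ardakan et al. [6] argue that blind noise prediction is unstable because its gain diverges at low noise, and that velocity prediction is stable. Our instability occurs at high noise, where that gain is bounded, and it is absent for $C<1$. Theorem 4 supports their preference for velocity prediction.

Zhou et al. [9] discuss the mismatch between scheduled and actual noise for a single data point. Lin et al. [10] point out the mismatch between $\mathcal N(0,I)$ and $p_{\bar\alpha_T}$, which is the perturbation amplified here. We know of no earlier sampling threshold in the data energy.

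The transport argument in Lemma 1(b) is due to Kim and Milman [12] and Mikulincer and Shenfeld [13]. Covariance bounds over all tilts are standard in localization methods [14].

## 6 Discussion

The risk is measured under the forward marginals. The sampler starts from $\mathcal N(0,I)$, whose energy differs from that of $p_{\bar\alpha_T}$ by about $\bar\alpha_T|C-1|$. A time-dependent predictor passes this small error on with bounded amplification. A time-agnostic predictor converts it into a timing error, which feeds back into the next step.

The failure occurs at the population optimum, so more accurate training does not remove it. Neither does reweighting the timesteps: the proofs are unchanged for any positive weights that do not depend on $d$.

## 7 Conclusion

Identifying the timestep from the norm requires only $C\neq1$. Sampling with a time-agnostic noise predictor also requires that timing errors shrink, and under (A) this happens exactly when $C<1$. Scaling centered data below unit energy is sufficient for consistency, and so is predicting the velocity.

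## Limitations and Open Problems

Our results concern exact predictors and take $d\to\infty$ before refining the schedule. Natural images need not satisfy (A). We ran no experiments and do not claim to explain those of [1]. The following problems remain open:

- determining the final DDPM output for $\eta_{TA}$ when $C>1$ and (E) fails;
- treating $C=1$, and data with nonzero mean;
- letting $\bar\alpha_T$ decrease with $d$, so that fluctuations of the norm compete with the initial mismatch.

## Appendix A. Proofs

Write $a_t=\bar\alpha_t$, $\sigma(a)=\sqrt{1-a}$ and $\langle x,y\rangle=x^\top y/d$. Let $\mathbb E_a$ denote expectation under $p_a$. All levels lie in $[0,a_1]$. For vectors, $O(\cdot)$ refers to $\|\cdot\|$.

Put $A=\operatorname{Cov}(x_0)-I$ and $S=\operatorname{tr}(A^2)/d$. Then $p_a$ is centered with covariance $I+aA$. Letting $a\to0$ in (A) gives $\|A\|_{op}\le L$. For large $d$ we have $c\le(\operatorname{tr}A/d)^2\le S\le L$.

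Let $\ell_a=\log(p_a/p_0)$ and $f_a=\nabla\ell_a$. Let $m_a(z)$ and $\eta_a(z)$ be the posterior means of $x_0$ and $\epsilon$ at level $a$. Tweedie's formula and the Fokker–Planck equation give

$$f_a=\frac{\sqrt a\,m_a-az}{1-a},\qquad \eta_a=\sigma(a)(z-f_a),\qquad \partial_ap_a=-\nabla\cdot\Big(p_a\frac{f_a}{2a}\Big).\tag{1}$$

By (A), the posteriors are sub-Gaussian with means of linear growth. For fixed $d$, all derivatives of $f_a$ therefore grow polynomially, locally uniformly in $a>0$. This justifies the differentiations and integrations by parts below.

### A.1 Regularity of the forward marginals

**Lemma 1.**

(a) *$\|\nabla f_a\|_{op}\le La$ and $\|f_a(z)\|\le La(1+\|z\|)$.*

(b) *The flow $\partial_aG_a=f_a(G_a)/(2a)$, $G_0=\mathrm{id}$, is invertible and $L$-Lipschitz, and it maps $p_0$ to $p_a$. In particular, the Poincaré inequality $\operatorname{Var}_{p_a}\varphi\le L\,\mathbb E_a|\nabla\varphi|^2$ holds.*

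(c) *$\operatorname{Var}|x_0|^2\le Ld$, $\ \operatorname{Var}(|x_0|^2\mid z)\le Ld(1+\|z\|)^2$, and $\|\partial_af_a(z)\|\le L(1+\|z\|)$.*

*Proof.* We have $\nabla f_a=a(1-a)^{-2}\operatorname{Cov}(x_0\mid z)-a(1-a)^{-1}I$ and $\mathbb E_af_a=0$. These give (a). The velocity $f_a/(2a)$ in (1) is then uniformly Lipschitz with linear growth. This gives (b), using the Gaussian Poincaré inequality.

So far we have used only centering and the covariance bound. A recentered posterior variable $\tilde x$ has both properties, because tilts compose. Apply (b) to its law at level $1/2$. For an independent standard Gaussian $g$, we obtain

$$\operatorname{Var}|\tilde x|^2\le\operatorname{Var}|\tilde x+g|^2\le Ld .$$

The same argument applies to $x_0$. By (1) and (a), $\|m_a(z)\|\le L\sqrt a(1+\|z\|)$, and the conditional variance bound follows. Finally,

$$\partial_am_a=\partial_a\Big(\frac{\sqrt a}{1-a}\Big)\operatorname{Cov}(x_0\mid z)\,z-\frac{\operatorname{Cov}(x_0,|x_0|^2\mid z)}{2(1-a)^2}.$$

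The last covariance has Euclidean norm at most $(K\operatorname{Var}(|x_0|^2\mid z))^{1/2}$. Thus $\|\partial_am_a\|\le La^{-1/2}(1+\|z\|)$. Differentiating the first formula in (1) completes (c). ∎

**Lemma 2.** *The remainder $R_a(z)=\partial_af_a(z)-Az$ satisfies $(\mathbb E_a\|R_a\|^2)^{1/2}\le La^{1/4}$.*

*Proof.* We first test against affine maps $\psi(z)=k+Jz$ with $\|k\|\le1$ and $|J|_{HS}^2\le d$. Integration by parts gives $\mathbb E_a\langle f_a,\psi\rangle=a\operatorname{tr}(AJ)/d$. Differentiating with (1),

$$\mathbb E_a\langle\partial_af_a,\psi\rangle=\frac{\operatorname{tr}(AJ)}d-\frac1{2a}\mathbb E_a\big[\langle(\nabla f_a)f_a,\psi\rangle+\langle f_a,Jf_a\rangle\big].$$

The Poincaré inequality gives $\mathbb E_a\|Jf_a\|^2\le La^2$, so the last term is $O(a)$. Also $\mathbb E_a\langle Az,\psi\rangle=\operatorname{tr}(AJ)/d+O(a)$. Hence

$$|\mathbb E_a\langle R_a,k+Jz\rangle|\le La.\tag{2}$$

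Next put $a=e^{-2\tau}$ and $\mathcal L=\nabla\cdot\nabla-z\cdot\nabla$. From $\partial_\tau\ell=\mathcal L\ell+|\nabla\ell|^2$ we get $\partial_\tau f=\mathcal Lf-f+2(\nabla f)f$. Differentiating once more shows that $\Psi=\sqrt a\,R_a$ solves

$$\partial_\tau\Psi=(\mathcal L+2f\cdot\nabla)\Psi+N_a,\qquad N_a=2\sqrt a\,\big[(\nabla f_a)\partial_af_a+Af_a\big].$$

Equivalently, $\partial_\tau(\Psi p)=\mathcal L^*(\Psi p)+Np$. Let $P_\rho\psi(z)=\mathbb E\psi(\sqrt\rho\,z+\sqrt{1-\rho}\,g)$. For $a<b$ and smooth compactly supported $\psi$, Duhamel's formula reads

$$\sqrt a\,\mathbb E_a\langle R_a,\psi\rangle=\sqrt b\,\mathbb E_b\langle R_b,P_{a/b}\psi\rangle+\int_a^b\mathbb E_s\langle N_s,P_{a/s}\psi\rangle\frac{ds}{2s}.\tag{3}$$

Normalize $\mathbb E_a\|\psi\|^2=1$. Then $\mathbb E_s\|P_{a/s}\psi\|^2\le1$, and $\mathbb E_s\|N_s\|^2\le Ls^3$ by Lemma 1. So the integral is $O(b^{3/2})$.

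Suppose $\rho=a/b\le1/2$, and put $\phi=P_\rho\psi$. Bessel's inequality for Hermite polynomials gives

$$|\nabla\phi|_{HS}^2\le\frac{\rho}{1-\rho}P_\rho|\psi|^2,\qquad|\nabla^2\phi|_{HS}^2\le\frac{2\rho^2}{(1-\rho)^2}P_\rho|\psi|^2 .$$

Thus $k=\mathbb E_b\phi$ and $J=\mathbb E_b\nabla\phi$ are admissible in (2). Two applications of the Poincaré inequality give $\mathbb E_b\|\phi-k-Jz\|^2\le L\rho^2$. Since $\mathbb E_b\|R_b\|^2\le L$ by Lemma 1(c), equation (3) yields

$$\sqrt a\,|\mathbb E_a\langle R_a,\psi\rangle|\le L\sqrt b\,(b+a/b).$$

For small $a$, take $b=\sqrt a$ and maximize over $\psi$. For the remaining $a$, Lemma 1(c) suffices. ∎

From now on, **relations between random quantities hold up to an additive $o_P(1)$ as $d\to\infty$**, which we omit. This is harmless because the schedule is fixed and finite. For example, if $X\sim p_\alpha$ and $\|J\|_{op}\le L$, the Poincaré inequality gives

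$$\langle X,JX\rangle=\operatorname{tr}\big(J(I+\alpha A)\big)/d.\tag{4}$$

**Lemma 3.** *Let $X\sim p_\alpha$ and $D(\alpha,a)=\mathrm{KL}(p_\alpha\,\|\,p_a)/d$. Then*

$$f_a(X)-f_\alpha(X)=(a-\alpha)AX+O\big(|a-\alpha|(a+\alpha)^{1/4}\big),\tag{5}$$

*and this also holds in $L^2$. Moreover, $(\ell_a-\ell_\alpha)(X)/d=-D(\alpha,a)$, where*

$$D(\alpha,a)=(a-\alpha)^2\Big(\frac S4+O\big((a+\alpha)^{1/4}\big)\Big),\qquad D(\alpha,a)\ge c(a-\alpha)^2.\tag{6}$$

*Proof.* Put $Z_s=G_s(g)$ and $X=Z_\alpha$. For $s$ between $a$ and $\alpha$, Lemmas 1 and 2 give, in $L^2$,

$$\frac d{ds}f_s(Z_s)=AZ_s+R_s(Z_s)+O(s)=AX+O\big((a+\alpha)^{1/4}\big).$$

Integrate, and use $f_a(Z_a)-f_a(X)=O(a|a-\alpha|)$. This proves (5) in $L^2$. By the Poincaré inequality, both the norm of the error in (5) and $(\ell_a-\ell_\alpha)(X)/d$ have variance $O(1/d)$. This gives the statements in probability.

Dissipation of relative entropy along the Ornstein–Uhlenbeck semigroup gives

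$$D(\alpha,a)=\int_0^1\mathbb E_{\rho\alpha}\|f_{\rho a}-f_{\rho\alpha}\|^2\,\frac{d\rho}{2\rho}.$$

By (5), the expectation equals $\rho^2(a-\alpha)^2\big(S+O((\rho(a+\alpha))^{1/4})\big)$. Integrating proves the expansion in (6). Keeping only $\rho\le c$ proves the lower bound. ∎

### A.2 The inferred timestep

For $\eta_{PI}$, let $\mathcal M(y)=\{a_{\hat t(y)}\}$ and $H=I/(C-1)$. For $\eta_{TA}$, let

$$\mathcal M(y)=\big\{a_s:\ \ell_{a_s}(y)\ge\max_j\ell_{a_j}(y)-\sqrt d\big\},\qquad H=A/S .$$

The levels outside this set have posterior mass at most $Te^{-\sqrt d}$. All predictors have linear growth, so the iterates satisfy $\|Y_t\|=O_P(1)$. In both cases, the prediction at $Y_t$ is therefore a convex combination of the $\eta_a(Y_t)$ with $a\in\mathcal M(Y_t)$.

Put $\theta=\operatorname{tr}H/d$. For large $d$, it has the sign of $C-1$ and satisfies $c\le|\theta|\le L$. Also $\operatorname{tr}(HA)/d\to1$.

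**Lemma 4.** *Let $\alpha=a_t$, let $X\sim p_\alpha$ be coupled arbitrarily with $Y=Y_t$, and put $\Delta=Y-X$. Every $a\in\mathcal M(Y)$ satisfies $|a-\alpha|\le L\|\Delta\|$. If $\|\Delta\|\le M\alpha$, then*

$$a=\max\{a_T,\ \alpha+2\langle HX,\Delta\rangle\}+O_M\big(\alpha^{1/8}\|\Delta\|+h\alpha\big).\tag{7}$$

*Proof.* Put $x=\alpha+2\langle HX,\Delta\rangle$. The first claim is trivial if $\|\Delta\|>1$. It implies (7) when $\alpha$ is bounded below by a constant depending on $M$. For (7) we may thus assume that $\alpha$ is small, so that $x<a_1/2$. Note that the schedule value nearest to any $y\le a_1$ is $\max\{a_T,y\}(1+O(h))$.

For $\eta_{PI}$, equation (4) gives $(\|Y\|^2-1)/(C-1)=x+O(\|\Delta\|^2)$. Both claims follow, the first because $\alpha$ is itself a schedule value.

For $\eta_{TA}$, Taylor's formula and Lemmas 1 and 3 give, for every schedule value $b$,

$$(\ell_b-\ell_\alpha)(Y)/d=-D(\alpha,b)+\langle f_b(X)-f_\alpha(X),\Delta\rangle+O\big((b+\alpha)\|\Delta\|^2\big).$$

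At $b=a$ the left side is nonnegative. So $c(a-\alpha)^2\le L|a-\alpha|\|\Delta\|+L\|\Delta\|^2$, which proves the first claim.

When $|b-\alpha|\le L\|\Delta\|$ and $\|\Delta\|\le M\alpha$, equations (5) and (6) turn the right side into

$$\tfrac S4\big[(x-\alpha)^2-(b-x)^2\big]+O_M\big(\alpha^{1/4}\|\Delta\|^2\big).$$

This applies to $a$ and to the schedule value $a^*$ nearest to $x$. Comparing the two,

$$(a-x)^2\le(a^*-x)^2+O_M\big(\alpha^{1/4}\|\Delta\|^2\big).$$

If $x\ge a_T$, then $|a^*-x|=O_M(h\alpha)$. If $x<a_T$, then $a^*=a_T$ and $(a-x)^2\ge(a-a_T)^2+(a_T-x)^2$. Either case gives (7). ∎

### A.3 Comparison with the exact reverse process

Put $\alpha(u)=a_Te^{2u}$. For a Brownian motion $B$ independent of $Y_T$, let

$$dX=\big(-\kappa X+(1+\kappa)f_{\alpha(u)}(X)\big)du+\sqrt{2\kappa}\,dB,\qquad X(0)=G_{a_T}(Y_T).$$

This is the flow of Lemma 1 plus a Langevin term, so $X(u)\sim p_{\alpha(u)}$. Write $X_t$ for its value at level $a_t$.

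Consider one step, from time $u$ to time $u'=u+\delta$, with $\alpha=a_t$ and $\delta=\delta_t$. Primes denote values after the step. For DDPM, couple the noises by $\sqrt{\beta_t}\,\xi_t=\sqrt2\int_u^{u'}e^{s-u'}dB_s$. Define

$$\Delta=Y_t-X_t,\qquad Q=\Delta/\alpha,\qquad\zeta=2\langle HX_t,Q\rangle,\qquad\omega=\max\{e^{-2u}-1,\zeta\}.$$

By (7), $\omega$ approximates the relative error of the inferred level. Note that $|\omega|\le|\zeta|\le L\|Q\|$.

**Lemma 5.** *Initially, $\|Q\|\le L$ and $\zeta=-1+O(a_T^{1/4})$. At every step,*

$$\|\Delta'-\Delta\|\le L\delta\big(\|\Delta\|+\alpha\sqrt h\big).\tag{8}$$

*If $\|Q\|\le M$, then with $\varepsilon=\alpha^{1/8}\|Q\|+\sqrt h$,*

$$Q'=\big(1-(2+\kappa)\delta\big)Q+(1+\kappa)\delta\,\omega\,(A+\tfrac12I)X+O_M(\delta\varepsilon),\tag{9}$$

$$\zeta'=\zeta+(1+\kappa)\delta\big[(2+\theta)\omega-2\zeta\big]+O_M(\delta\varepsilon).\tag{10}$$

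*Proof.* Integrating the flow and using (5) with $f_0=0$ gives $G_{a_T}(g)-g=\frac12a_TAg+O(a_T^{5/4})$ in $L^2$. The error is Lipschitz in $g$, so its norm concentrates. The initial values follow from (4).

Put $F=Y-\eta/\sigma(\alpha)$. With $\sigma=\sigma_t$ and $\sigma'=\sigma_{t-1}$, the DDIM and DDPM updates are exactly

$$Y'=(e^\delta\alpha+\sigma\sigma')Y+\sigma(e^\delta\sigma-\sigma')F,\qquad Y'=e^{-\delta}Y+2\sinh(\delta)F+\sqrt{\beta_t}\,\xi .$$

Expanding $\sigma'=(1-\alpha e^{2\delta})^{1/2}$, both take the form

$$Y'=e^{-\kappa\delta}Y+(1+\kappa)\delta F+\sqrt{1-e^{-2\kappa\delta}}\,\xi+O\big(\delta^2(\|F\|+\alpha\|Y\|)\big).\tag{11}$$

During the step, $X$ moves by $O(\sqrt\delta)$. Variation of constants and Lemma 1 give

$$X'=e^{-\kappa\delta}X+(1+\kappa)\delta f_\alpha(X)+\sqrt{1-e^{-2\kappa\delta}}\,\xi+O(\alpha\delta^{3/2}).\tag{12}$$

By (1), $F-f_\alpha(X)$ is a convex combination, over $a\in\mathcal M(Y)$, of

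$$\big[f_a(Y)-f_a(X)\big]+\big[f_a(X)-f_\alpha(X)\big]+\Big(1-\frac{\sigma(a)}{\sigma(\alpha)}\Big)\big(Y-f_a(Y)\big).$$

Since $|a-\alpha|\le\min\{1,L\|\Delta\|\}$, this expression is $O(\|\Delta\|)$. Subtracting (12) from (11) proves (8). If $\|Q\|\le M$, then by (5) the same expression equals

$$(a-\alpha)(A+\tfrac12I)X+O_M\big(\alpha^{1/4}\|\Delta\|\big).\tag{13}$$

Insert (7), and divide $\Delta'$ by $\alpha'=\alpha e^{2\delta}$, to obtain (9).

For (10), substitute (9) and (12) into $\zeta'=2\langle HX',Q'\rangle$. The explicit terms of (9) are independent of $\xi$, so their inner product with $H\xi$ is $o_P(1)$. By (4), $2\langle HX,(A+\frac12I)X\rangle=2+\theta+O(\alpha)$. Collecting terms gives (10). ∎

### A.4 Proof of Theorem 1

Here $\theta<0$. Since $e^{-2u}-1\le0$, we have $\omega=s\zeta$ for some $s\in[0,1]$. The bracket in (10) is then $-\big(2(1-s)+|\theta|s\big)\zeta$. Put $\lambda=\min\{2,|\theta|\}$. While $\|Q\|\le M$,

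$$\begin{aligned}
|\zeta'|&\le(1-\lambda\delta)|\zeta|+L_M\delta\varepsilon,\\
\|Q'\|&\le(1-2\delta)\|Q\|+L_0\delta|\zeta|+L_M\delta\varepsilon,
\end{aligned}\tag{14}$$

where $L_0$ does not depend on $M$. So $V=\|Q\|+(2L_0/\lambda)|\zeta|$ satisfies

$$V'\le(1-\lambda\delta/2)V+L_M\delta\big(\alpha^{1/8}V+\sqrt h\big).$$

Choose the constant $M$ so that initially $V\le M-2$. Then choose $\alpha_0\in(0,a_1)$ with $L_M\alpha_0^{1/8}\le\lambda/4$. For small $h$, induction gives

$$V\le(M-2)e^{-\lambda u/4}+4L_M\sqrt h/\lambda\le M-1$$

up to and including the first level above $\alpha_0$. At that level, $\|\Delta\|\le L(a_T^{\lambda/8}+\sqrt h)$. The remaining steps have total length at most $\frac12\log(1/\alpha_0)$. So (8) and Grönwall's inequality give the stated bound.

For $\eta_{TD}$ we have $F=f_\alpha(Y)$. Equations (11) and (12) give $\|\Delta'\|\le(1+L\alpha\delta)\|\Delta\|+L\alpha\delta\sqrt h$. Since $\sum\alpha\delta\le1$, the final error is at most $L(a_T+\sqrt h)$, for either sign of $C-1$. ∎

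### A.5 Proof of Theorem 2

**Step 1: the stalled sampler.** Let $W_t$ be the sampler with predictor $\eta(z)=z$, driven by the same $Y_T$ and $\xi_t$. By (11),

$$W'=\mu W+\sqrt{1-e^{-2\kappa\delta}}\,\xi,\qquad\mu=e^{-\kappa\delta}-(1+\kappa)\delta(\sigma^{-1}-1)+O(\alpha\delta^2).$$

For a fine schedule, the scalar $\mu$ lies in $(0,e^{-\kappa\delta}]$. Thus $W_t=\sqrt{w_t}\,g_t$ with $g_t$ as in the theorem, where $w_T=1$ and $w'=\mu^2w+1-e^{-2\kappa\delta}$.

Direct substitution, using $d\sigma/du=-(1-\sigma^2)/\sigma$, shows that $\nu=\nu(\alpha(u))$ satisfies

$$\frac{d\nu}{du}=2\Big(1-\frac{1+\kappa}\sigma\Big)\nu+2\kappa,\qquad\frac\alpha2\le1-\nu\le\frac{5\alpha}6 .$$

Since $d^2\nu/du^2=O(\alpha)$, the function $\nu$ obeys the recursion for $w$ up to $O(\alpha\delta^2)$. Therefore

$$|w_t-\nu(a_t)|\le L(a_T+ha_t).\tag{15}$$

In particular, $\alpha/3\le1-w\le6\alpha/7$ whenever $\alpha\ge M_1a_T$, for a large constant $M_1$.

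Put $\Gamma=Y-W$. The updates are affine in $(Y,\eta)$, and $\|\eta_a(Y)-Y\|\le La$ when $\|Y\|\le2$. In that case,

$$\|\Gamma'\|\le\|\Gamma\|+L\delta\max\mathcal M(Y).\tag{16}$$

**Step 2: a likelihood bound.** Reversibility of the Ornstein–Uhlenbeck semigroup gives $P_\rho e^{\ell_a}=e^{\ell_{\rho a}}$. Evaluate this at the origin with $\rho=1-w$. Writing $b=a(1-w)$,

$$\mathbb E\,e^{\ell_a(W)}=e^{\ell_b(0)}=(1-b)^{-d/2}\,\mathbb E\exp\Big(-\frac{b|x_0|^2}{2(1-b)}\Big).$$

Under (E), this is at most $(1+(C'-1)b)^{-d/2}$ for $b\le6/7$, and we set $\alpha_*=a_1$.

Without (E), Lemma 1(c) at $z=0$ bounds the second derivative of $\lambda\mapsto\log\mathbb Ee^{-\lambda|x_0|^2/2}$ by $Ld$. Hence

$$\ell_b(0)/d\le-\tfrac12\big(\mathbb E\|x_0\|^2-1\big)b+Lb^2\le-cb$$

for $b\le\alpha_*$, where $\alpha_*$ is now a small constant. In both cases, Markov's inequality shows that for $M_1a_T\le\alpha\le\alpha_*$ and every schedule value $a$,

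$$\ell_a(W)/d\le-c\,a\alpha.\tag{17}$$

For $\eta_{PI}$ this step is not needed, and we set $\alpha_*=a_1$.

**Step 3: the stall persists.** Suppose $M_1a_T\le\alpha\le\alpha_*$ and $\|\Gamma\|\le c_1\alpha$, for a small constant $c_1$. We claim that $\max\mathcal M(Y)\le La_T$.

For $\eta_{PI}$, we have $\|Y\|^2\le1-\alpha/3+3c_1\alpha<1$, so $\hat t=T$.

For $\eta_{TA}$, Lemma 1(a) gives $|\ell_a(Y)-\ell_a(W)|/d\le Lc_1a\alpha$. So (17) holds at $Y$ with $c/2$ in place of $c$. On the other hand, $\|Y-g_t\|\le L\alpha$, and Lemma 3 gives $\ell_{a_T}(g_t)/d\ge-La_T^2$. Hence $\ell_{a_T}(Y)/d\ge-La_T\alpha$. Comparing the two bounds proves the claim.

Now (16) gives

$$\|\Gamma'\|\le\|\Gamma\|+L_1\delta a_T.\tag{18}$$

The constants $c_1$ and $L_1$ are unaffected by enlarging $M_1$, so take $M_1\ge L_1/c_1$. Since $\alpha'\ge(1+2\delta)\alpha$, we get $\|\Gamma'\|\le c_1\alpha'$. The hypothesis of this step thus propagates up to level $\alpha_*$.

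**Step 4: the stall is reached.** Fix $U>0$. For $u\le U+1$, inequality (8) gives $\|Q\|\le M(U)$. In this step, $o(1)$ refers to $a_T,h\to0$ with $U$ fixed. By (10), $1+\zeta$ follows a perturbed Euler scheme for the Lipschitz equation

$$\dot r=(1+\kappa)\big[(2+\theta)\hat r-2r-\theta\big],\qquad\hat r=\max\{e^{-2u},r\},\qquad r(0)=0 .$$

By Grönwall's inequality and (7), every $a\in\mathcal M(Y)$ satisfies $a/\alpha=\hat r(u)+o(1)$.

On an initial interval $[0,u_0]$ with $u_0\ge c$, we have $\hat r=e^{-2u}$. At almost every later time, the derivative of $\hat r$ is either $-2\hat r$ or $-(1+\kappa)\theta(1-\hat r)$. Since $\theta>0$, it follows that $\hat r\le e^{-2u_0}$ from then on. Hence $\hat r(u)\le e^{-c_2u}$ for all $u$, with $c_2=\min\{1,\theta(1-e^{-2u_0})\}$.

For small $a_T$ we have $\|Y\|\le2$ while $u\le U+1$. Summing (16) from $\Gamma_T=0$ gives

$$\|\Gamma\|/\alpha\le Le^{-c_2u}+o(1),$$

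with $L$ independent of $U$. Choose $U$ so that $Le^{-c_2U}\le c_1/2$ and $e^{2U}\ge M_1$. For a fine schedule, Step 3 then applies from the first level with $u\ge U$.

Up to that level, $\|\Gamma\|\le La_T$. Summing (18) gives $\|\Gamma_t\|\le La_T\log(1/a_T)$ whenever $a_t\le\alpha_*$. Together with (15), this proves the theorem. ∎

### A.6 Proof of Theorem 3

Given any coupling of $X_1$ with $Y_1$, extend it to the sampler's whole trajectory, and put $X_t=G_{a_t}(G_{a_1}^{-1}(X_1))$. For $\kappa=0$, the proof of (8) did not use the initial coupling. So (8) holds for these $X_t$, and

$$\|\Delta'\|\ge(1-L\delta)\|\Delta\|-L\delta\sqrt h .$$

Consider the largest level $a_t\le\alpha_*$. By (4), $\|X_t\|^2=1+a_t(C-1)\ge1+c$. By the proof of Theorem 2, $\|Y_t\|\le1+La_T\log(1/a_T)$. Thus $\|\Delta_t\|\ge c$. The remaining steps have bounded total length, so $\|\Delta_1\|\ge c-L\sqrt h$, with a smaller $c$. This proves the bound for fine schedules, and Theorem 1 gives the equivalence. ∎

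### A.7 Proof of Theorem 4

By (1), the optimal velocity at level $a$ is $v_a=-\sigma(a)f_a/\sqrt a$. The posterior over levels is the same as for $\eta_{TA}$, so Lemma 4 applies. Now $F$ is a convex combination, over $a\in\mathcal M(Y)$, of

$$F_a=-\frac{\sqrt\alpha}{\sigma(\alpha)}v_a(Y)=\chi f_a(Y),\qquad\chi=\sqrt{\frac{\alpha(1-a)}{a(1-\alpha)}} .$$

Lemma 1 gives $\|\partial_av_a(z)\|\le La^{-1/2}(1+\|z\|)$. Hence $\|F_a-f_\alpha(Y)\|\le L|a-\alpha|(1+\|Y\|)$, and (8) holds as before.

Suppose $\|Q\|\le M$ and $1+\omega\ge1/M$, with $\alpha$ and $h$ small in terms of $M$. Then $a/\alpha\ge1/(2M)$ by (7). Write

$$F_a-f_\alpha(X)=\chi\big[f_a(Y)-f_a(X)\big]+\chi\big[f_a(X)-f_\alpha(X)\big]+(\chi-1)f_\alpha(X).$$

By (5), this equals $(\sqrt{a\alpha}-\alpha)AX+O_M(\alpha^{1/4}\|\Delta\|)$, which replaces (13). So (9) holds with $(\sqrt{1+\omega}-1)AX$ in place of $\omega(A+\frac12I)X$, and

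$$\zeta'=\zeta+2(1+\kappa)\delta\big(\sqrt{1+\omega}-1-\zeta\big)+O_M(\delta\varepsilon).$$

Both hypotheses hold on any bounded interval of $u$, by (8) and $1+\omega\ge e^{-2u}$. As in Step 4 of A.5, $1+\zeta$ then tracks the solution of

$$\dot r=2(1+\kappa)\big(\sqrt{\hat r}-r\big),\qquad r(0)=0 .$$

This solution lies in $(0,1]$ for $u>0$ and satisfies $\dot r\ge2(\sqrt r-r)$. So $r\to1$. The second inequality in (14) still holds, because $|\sqrt{1+\omega}-1|\le|\zeta|$. At a large constant time, $|\zeta|$ and $\|Q\|$ are therefore below any prescribed constant, provided the schedule is fine.

While $|\zeta|\le1/2$, we have $\sqrt{1+\omega}-1=s\zeta$ with $s\in[0,3/5]$. The first inequality in (14) then holds with $\lambda=4/5$. Restart the argument of A.4 from that time, with $M=2$. The function $V$ starts small and stays small, which preserves $|\zeta|\le1/2$ and $\|Q\|\le2$. We conclude that $\|Y_1-X_1\|\le L(a_T^{\,c}+\sqrt h)$. ∎
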